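\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\N}{\mathsf N}
\newcommand{\Nb}{\overline{\mathsf N}}
\newcommand{\m}{\mathsf m}
\DeclareMathOperator{\vol}{vol}

\title{Entropy-Optimal Covariance Descriptors for\\
Triangular-Reference Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

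\begin{abstract}
A triangular-reference Schr\"odinger bridge first draws a latent covariance
descriptor and then steers a Gaussian reference with that covariance to the
data. We ask which descriptor minimises the entropy of the bridge when the
covariance has spectrum at most $\Lambda$. For increments with many
independent coordinates of law $\nu$, the least entropy per coordinate is
$(\m-\Nb+o(1))/(2\Lambda)$ as $\Lambda\to\infty$, where $\m$ is the second
moment of $\nu$ and $\Nb$ is the concave envelope of the entropy power $\N$.
For a class of densities flatter than the Gaussian we find the exact value for
every large $\Lambda$, and we identify the optimisers: they split the
coordinates into almost perfectly correlated clusters of size
$\lfloor\Lambda/\N\rfloor$ or $\lfloor\Lambda/\N\rfloor+1$. The proof rests on
a dimension-free remainder term in the geometric Brascamp--Lieb inequality,
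obtained from the backward heat potentials of the bridge. The same estimate
gives the largest volume of a $k$-dimensional central section of the
$d$-dimensional cube whenever $d/k$ exceeds a universal constant.
\end{abstract}

\section{Introduction}

A Schr\"odinger bridge for time series \cite{HHP} generates synthetic paths by
adding a drift to a reference process until its law on the observation grid
agrees with that of the data. The entropy of the bridge is the energy of this
drift, and so it measures how much of the data the reference has failed to
explain.

Bocchi \cite{Bocchi} enlarges the class of references. In his triangular
construction (TR-SBTS) a latent descriptor is generated at each step. It fixes
a covariance matrix $A$, which may be singular, and the state is then bridged
against a driftless Gaussian reference with covariance $A$. The descriptor is
a modelling choice. Under the data law it may depend on the increment that it
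is about to describe, as a realised covariance does, and
\cite[Appendix~C]{Bocchi} ranks finitely many candidates by a likelihood
surrogate of the entropy. This suggests a question: \emph{how small can the
entropy be made by the choice of the descriptor, and what does the best
descriptor look like?}

We study this under a spectral ceiling $A\preceq\Lambda I$, for increments
with $d$ independent coordinates of law $\nu$, as $d\to\infty$. Such data have
no correlation to discover, so one might expect the best covariance to be
diagonal. It is not. Let $\m(\nu)$ be the second moment of $\nu$, let
$\N(\nu)=e^{2h(\nu)}/(2\pi e)$ be its entropy power, and let $\Nb$ be the
concave envelope of $\N$. If $\nu$ is centred and $\Lambda\ge\m$, the best
deterministic covariance costs $\frac12\log(\m/\N)$ per coordinate. With a
latent descriptor, the least cost $\V_\Lambda(\nu)$ satisfies
\[
\V_\Lambda(\nu)\ge\frac{\m(\nu)-\Nb(\nu)}{2\Lambda},
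\qquad
\lim_{\Lambda\to\infty}\Lambda\V_\Lambda(\nu)=\frac{\m(\nu)-\Nb(\nu)}2
\]
(Theorem~\ref{thm:leading}). In particular the cost per coordinate would be
zero without a ceiling. The saving is made by sorting the coordinates of the
increment into groups of nearly equal values and declaring each group
perfectly correlated. The bridge then pays once per group.

A group of $n$ coordinates can carry variance $\Lambda/n$, and $n$ must be an
integer. The main result, Theorem~\ref{thm:main}, says that no other
covariance matrix gets around this restriction. It concerns densities that
are flatter than the Gaussian in a precise sense, such as uniform densities
and those proportional to $e^{-|x|^\beta}$ with $\beta>2$. For these, the lower
bound above is attained if and only if $\Lambda$ is an integer multiple of the
entropy power. For every large $\Lambda$, with
$n=\lfloor\Lambda/\N(\nu)\rfloor$,
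\[
\V_\Lambda(\nu)=\min_{\nu=(1-\tau)\nu'+\tau\nu''}
\Bigl\{\frac{1-\tau}{n}H(\nu'\mid\gamma_{\Lambda/n})
+\frac{\tau}{n+1}H(\nu''\mid\gamma_{\Lambda/(n+1)})\Bigr\},
\]
where $\gamma_s$ is the centred Gaussian law of variance $s$. Moreover, every
asymptotically optimal descriptor is close to a block matrix with rank-one
blocks of size $n$ or $n+1$.

Earlier work on the choice of the reference treats different problems. The
Schr\"odinger--Bass bridge \cite{SBBTS} controls the volatility under a
quadratic penalty, and \cite{PRISM} selects a deterministic reference to
reduce the error of a finite-step sampler. Entropy and Fisher information of
covariance mixtures of Gaussians are studied in \cite{EG}. Our upper bound
uses the fact that a randomly permuted product law is close to an i.i.d.\ law;
see \cite{HN} for much finer results of that kind.

The closest earlier result to our lower bound is the geometric Brascamp--Lieb
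inequality \cite{BL,Ball}, in its entropic and Gaussian forms \cite{CC,CDP}.
Our derivation follows the heat-flow and stochastic proofs of
\cite{CLL,Lehec}. Its equality cases are known \cite{CLL,Val}, and stability
estimates with dimension-dependent constants appear in \cite{BFH}. Measuring a
deficit by the nonlinearity of a score, or along the F\"ollmer process, is an
idea used in \cite{JB,EM} for sums of independent variables. What we add is a
remainder that is free of the dimension and linear in a defect of the
covariance matrix (Theorem~\ref{thm:stability}). The linearity is what turns a
stability estimate into an exact formula. The same divisibility obstruction
occurs in Ball's bound for sections of the cube \cite{Ball}, and our estimate
also gives the sharp bound conjectured in \cite{IT} when the ratio of the
dimensions is large (Corollary~\ref{cor:cube}).

Section~\ref{sec:problem} reduces the choice of the descriptor to a one-step
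problem. Section~\ref{sec:leaf} proves the lower bound on a single frozen
leaf. Section~\ref{sec:clusters} constructs the cluster descriptors and finds
the leading order. Section~\ref{sec:exact} states the main theorem and derives
its consequences, and Appendix~\ref{app:proof} contains its proof.

\section{Covariance descriptors and the one-step problem}
\label{sec:problem}

We first show that optimising over descriptors is an entropy projection onto
mixtures of centred Gaussians. We then define the entropy per coordinate and
check that a small spectral floor has little effect on it.

\subsection{Reduction to a single interval}

Write $\gamma_A$ for the centred Gaussian law with covariance $A$. In any
dimension, let $\M_\Lambda$ be the set of mixtures $\int\gamma_A\,\pi(dA)$
with $\pi$ a probability on $\{0\preceq A\preceq\Lambda I\}$, and put
\[
\D_\Lambda(\eta):=\inf_{q\in\M_\Lambda}H(\eta\mid q).
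\]
A \emph{descriptor} for a law $\eta$ on $\R^d$ is a random pair $(X,A)$ with
$X\sim\eta$ and $0\preceq A\preceq\Lambda I$. If $\eta^A$ denotes the law of
$X$ given $A$, its \emph{energy} is
\[
\En(X,A):=\E\,H(\eta^A\mid\gamma_A).
\]
This is the mean value of the leaf problem of \cite[Section~3.1]{Bocchi} on an
interval of length one. We have
\begin{equation}\label{eq:energy}
\D_\Lambda(\eta)=\inf\En(X,A).
\end{equation}
Indeed, $\En\ge H(\eta\mid\E\gamma_A)$ by joint convexity. Conversely, let
$q=\int\gamma_A\,\pi(dA)$ with $H(\eta\mid q)<\infty$. The law
$\frac{d\eta}{dq}(x)\gamma_A(dx)\pi(dA)$ defines a descriptor, and its energy
is at most $H(\eta\mid q)$ by the chain rule.

Now let $\mu^X$ be the law of a time series $(X_0,\dots,X_L)$, and let
$\eta_l^{\mathbf x}$ be the law of $X_{l+1}-X_l$ given the past
$\mathbf X_l=\mathbf x$. An \emph{augmentation} is a pair $(\mu,r)$ of laws of
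$(X_l,Y_l)_{l\le L}$, with $Y_l$ in some Euclidean space, with two properties.
First, $\mu$ has $X$-marginal $\mu^X$. Second, under $r$ and given
$(\mathbf X_l,\mathbf Y_{l+1})$, the increment $X_{l+1}-X_l$ is centred
Gaussian with covariance $A_l(\mathbf X_l,Y_{l+1})\preceq\Lambda I$. The
initial law and the transitions of $Y$ under $r$ are arbitrary. By
\cite[Theorem~1]{Bocchi}, the corresponding bridge has entropy
$H(\mu\mid r)$.

\begin{proposition}[Least entropy of a triangular bridge]
The minimum of $H(\mu\mid r)$ over all augmentations is
$\sum_{l<L}\E\,\D_\Lambda(\eta_l^{\mathbf X_l})$.
\end{proposition}

\begin{proof}
Let $r^X$ be the $X$-marginal of $r$. Its increment laws given $\mathbf X_l$
belong to $\M_\Lambda$. Since $H(\mu\mid r)\ge H(\mu^X\mid r^X)$, the chain
rule gives the lower bound.

For the converse, assume that the sum is finite. The function
$H(\eta_l^{\mathbf x}\mid\int\gamma_A\,d\pi)$ is Borel in $(\mathbf x,\pi)$
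and lower semicontinuous in $\pi$, which ranges over a compact metric space.
It therefore has a Borel minimiser $\pi_l^{\mathbf x}$ \cite{BP}. Under $r$,
give $X_0$ its data law, draw the matrix $Y_{l+1}=A_l$ from
$\pi_l^{\mathbf X_l}$, and set $\mu=(d\mu^X/dr^X)\,r$. Then
$H(\mu\mid r)=H(\mu^X\mid r^X)$, which is the stated sum.
\end{proof}

\subsection{Entropy per coordinate and the spectral floor}

From now on $\nu$ is a law on $\R$ with a density $f$, finite second moment
$\m(\nu)$ and finite differential entropy $h(\nu)$. The functional
$\D_\Lambda$ is convex, invariant under permutations of the coordinates, and
subadditive over products. By Fekete's lemma,
\[
\V_\Lambda(\nu):=\lim_{d\to\infty}\frac{\D_\Lambda(\nu^{\otimes d})}d
=\inf_{d\ge1}\frac{\D_\Lambda(\nu^{\otimes d})}d
\le H(\nu\mid\gamma_\Lambda)<\infty .
\]
The implementation in \cite{Bocchi} also imposes $A\succeq\varepsilon I$. Let
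$\V_{\varepsilon,\Lambda}$ be the value under this additional constraint.

\begin{proposition}[Removal of the floor]
$\V_{\varepsilon,\Lambda}(\nu)\downarrow\V_\Lambda(\nu)$ as
$\varepsilon\downarrow0$.
\end{proposition}

\begin{proof}
Both values are infima over $d$ and $q$, so fix $\eta=\nu^{\otimes d}$ and
$q\in\M_\Lambda$. Replace each $A$ by
$(1-\varepsilon/\Lambda)A+\varepsilon I$. This dilates $q$ by a factor
$1-O(\varepsilon)$ and smooths it at scale $\sqrt\varepsilon$. By Lebesgue
differentiation, the density of the new mixture $q_\varepsilon$ converges
almost everywhere to that of the absolutely continuous part of $q$. For
$0<w<1$, the law $(1-w)q_\varepsilon+w\gamma_{\Lambda I}$ is admissible and
dominates $w\gamma_{\Lambda I}$. The reverse Fatou lemma gives
\[
\limsup_{\varepsilon\downarrow0}
H\bigl(\eta\mid(1-w)q_\varepsilon+w\gamma_{\Lambda I}\bigr)
\le H(\eta\mid q)-\log(1-w).
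\]
Let $w\downarrow0$.
\end{proof}

\section{Coordinatewise heat potentials on a frozen leaf}
\label{sec:leaf}

Throughout this section the matrix $0\preceq A\preceq\Lambda I$ is fixed. We
introduce one quantity that measures how far $A$ is from a cluster matrix, and
another that measures how far a law on $\R$ is from a Gaussian. Their product
is the remainder in our lower bound.

\subsection{The cluster defect of a covariance matrix}

Set
\[
s_i:=A_{ii},\qquad c_i:=\frac{s_i}\Lambda,\qquad
r_{ij}:=\frac{A_{ij}}{\sqrt{s_is_j}},\qquad
\delta_i:=1-\sum_{j}c_j|r_{ij}|^3,
\]
with $r_{ij}:=0$ if $s_is_j=0$. Since $A^2\preceq\Lambda A$, we have
$\sum_jc_jr_{ij}^2\le1$. Hence $0\le\delta_i\le1$ and
\begin{equation}\label{eq:defect}
\sum_jc_j\,r_{ij}^2\,(1-|r_{ij}|)\le\delta_i .
\end{equation}
The defects $\delta_i$ all vanish when $A$ is block diagonal with rank-one
blocks of eigenvalue $\Lambda$ and positive diagonal. The next lemma is a
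quantitative converse.

\begin{lemma}[Extraction of clusters]\label{lem:clusters}
There is a universal constant $C_0$, and for every $A$ a partition of
$\{1,\dots,d\}$ into clusters $B$, such that $|r_{ij}|\ge2^{-1/2}$ for
distinct $i,j\in B$ and
\begin{equation}\label{eq:mass}
\Bigl|\sum_{i\in B}c_i-1\Bigr|\le C_0\min_{i\in B}\delta_i .
\end{equation}
Moreover, let $n\ge1$ be an integer, $v_+=\Lambda/n$ and $v_-=\Lambda/(n+1)$.
Put $\varsigma(i)=+$ if the cluster of $i$ has at most $n$ elements, and
$\varsigma(i)=-$ otherwise. Then, for all $a_+\ge0\ge a_-$,
\begin{equation}\label{eq:rounding}
\sum_ia_{\varsigma(i)}\,(s_i-v_{\varsigma(i)})
\ge-C_0\,v_+\max(a_+,-a_-)\sum_i\delta_i .
\end{equation}
\end{lemma}

\begin{proof}
On the indices with $s_i>0$, the $r_{ij}$ are inner products of unit vectors,
so $\alpha_{ij}=\arccos|r_{ij}|$ is a pseudometric. Let $B(i,\alpha)$ be its
closed balls, and write $c(B)=\sum_{j\in B}c_j$. For $0<\alpha<\pi/2$ and
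$|r|\le1$,
\[
\bigl|\mathbf 1_{\{|r|\ge\cos\alpha\}}-|r|^3\bigr|\le C_\alpha\,r^2(1-|r|).
\]
By \eqref{eq:defect} there is thus a universal $C_1$ with
\begin{equation}\label{eq:balls}
|c(B(i,\alpha))-1|\le C_1\delta_i,\qquad\alpha\in\{\pi/16,\pi/8\}.
\end{equation}
Let $k_1>0$ be the minimum of $\cos^2\alpha\,(1-\cos\alpha)$ on
$[\pi/16,5\pi/16]$. Put $\delta_*=\min(1/(2C_1),k_1/3)$, and call $i$
\emph{regular} if $\delta_i\le\delta_*$.

Suppose that $i,j$ are regular and that $B(i,\pi/8)$ meets $B(j,\pi/8)$. We
claim that $j\in B(i,\pi/8)$. Otherwise $\pi/8<\alpha_{ij}\le\pi/4$, so every
$l\in B(i,\pi/16)$ has $\alpha_{jl}\in[\pi/16,5\pi/16]$. This ball has weight
at least $1/2$ by \eqref{eq:balls}. Then \eqref{eq:defect} gives
$\delta_j\ge k_1/2$, a contradiction.

Go through the regular indices in order of increasing defect, and select
$B(i,\pi/8)$ as a cluster whenever it is disjoint from the clusters already
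selected. By the claim, each regular index is covered once its turn has
passed. The centre of a selected ball therefore has the least defect in that
ball, and \eqref{eq:balls} gives \eqref{eq:mass}. Make each remaining index a
singleton; it satisfies $|c_j-1|\le1\le\delta_j/\delta_*$. This proves the
first assertion with $C_0=\max(C_1,1/\delta_*)$.

Finally, let $\delta=\min_{i\in B}\delta_i$. If $|B|\le n$, then
$\sum_{i\in B}s_i\ge\Lambda\max(1-C_0\delta,0)\ge|B|v_+(1-C_0\delta)$. If
$|B|\ge n+1$, then
$\sum_{i\in B}s_i\le\Lambda(1+C_0\delta)\le|B|v_-(1+C_0\delta)$. As
$|B|\delta\le\sum_{i\in B}\delta_i$, summing over clusters gives
\eqref{eq:rounding}.
\end{proof}

\subsection{The nonlinear energy of a one-dimensional bridge}

Let $\zeta$ be a law on $\R$, let $\rho>0$, and let $Z$ be standard Gaussian.
Define
\begin{gather*}
\hat y_{\zeta,\rho}(z):=
\frac{\int y\,e^{-\rho(y-z)^2/2}\,\zeta(dy)}{\int e^{-\rho(y-z)^2/2}\,\zeta(dy)},
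\qquad
\psi_\zeta(\rho,y):=\min_{a,b\in\R}
\E\bigl(\hat y_{\zeta,\rho}(y+Z/\sqrt\rho)-a-bZ\bigr)^2,\\
\K(\zeta):=\frac12\int_0^\infty\!\!\int\psi_\zeta(\rho,y)\,\zeta(dy)\,d\rho .
\end{gather*}
The function $\rho\,\hat y_{\zeta,\rho}$ is the derivative of
$z\mapsto\log\int e^{\rho(yz-y^2/2)}\zeta(dy)$, which is convex and at most
$\rho z^2/2$. Hence $\hat y_{\zeta,\rho}$ grows at most linearly, and
$\psi_\zeta$ is finite.

\begin{lemma}[Uniform positivity]\label{lem:K}
If $\nu$ is not Gaussian, there is $\kappa>0$ such that
\[
H(\zeta\mid\lambda)+\delta\,\K(\zeta)\ge\kappa\,\delta
\]
for all $\delta\in[0,1]$, all laws $\zeta$, and all laws $\lambda$ with
$\|\lambda-\nu\|_{\mathrm{TV}}\le\kappa$.
\end{lemma}

\begin{proof}
It suffices to treat $\delta=1$. If the statement fails, Pinsker's inequality
gives laws $\zeta_k\to\nu$ with $\K(\zeta_k)\to0$. For each $\rho$ we have
$\hat y_{\zeta_k,\rho}\to\hat y_{\nu,\rho}$ locally uniformly. It follows that
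\[
\psi_\nu(\rho,y)\le\liminf_k\psi_{\zeta_k}(\rho,y_k)
\qquad\text{whenever }y_k\to y .
\]
Indeed, along a subsequence on which the right-hand side is bounded, the
minimisers $a_k+b_kZ$ are bounded in probability. They converge along a
further subsequence, and Fatou's lemma applies. Skorokhod's representation and
Fatou's lemma now give $\K(\nu)=0$. So $\hat y_{\nu,\rho}$ is affine for some
$\rho$. The measure $e^{-\rho y^2/2}\nu(dy)$ then has a quadratic log-Laplace
transform, and $\nu$ is Gaussian.
\end{proof}

\subsection{The leafwise entropy inequality}

\begin{theorem}[Brascamp--Lieb inequality with a dimension-free remainder]
\label{thm:stability}
Let $0\preceq A\preceq\Lambda I$, and let $\eta$ be a law on $\R^d$ with
marginals $\eta_i$ and $H(\eta\mid\gamma_A)<\infty$. Then
\begin{equation}\label{eq:stability}
\Lambda\,H(\eta\mid\gamma_A)\ge
\sum_{i:\,s_i>0}s_i\Bigl[H(\eta_i\mid\gamma_{s_i})+\delta_i\,\K(\eta_i)\Bigr].
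\end{equation}
\end{theorem}

Without the terms $\delta_i\K(\eta_i)$, this is the known inequality
\cite{CC,CDP}.

\begin{proof}
Coordinates with $s_i=0$ vanish under both laws and can be deleted. Let $R$ be
the law of a Brownian motion $(X_t)_{t\le1}$ with covariance $A$, started at
$0$. The bridge $P=\frac{d\eta}{d\gamma_A}(X_1)\,R$ satisfies
$H(P\mid R)=H(\eta\mid\gamma_A)$.

\emph{Product of the one-dimensional potentials.} The continuous
$R$-martingale
\[
M_i(t)=\E_R\Bigl[\frac{d\eta_i}{d\gamma_{s_i}}(X^i_1)\Bigm|\mathcal F_t\Bigr]
\]
starts at $1$. For $0<t<1$ it equals $H_i(t,X^i_t)$, where
\[
H_i(t,x)=\frac1{\sqrt{1-t}}\int
\exp\Bigl(\frac{y^2}{2s_i}-\frac{(y-x)^2}{2s_i(1-t)}\Bigr)\eta_i(dy)
\]
is smooth and positive. The drift of this one-dimensional bridge is
\begin{equation}\label{eq:drift}
b_i(t,x):=s_i\,\partial_x\log H_i(t,x)
=\frac{\hat y_{\eta_i,\rho_i(t)}(x/t)-x}{1-t},
\qquad\rho_i(t):=\frac t{s_i(1-t)} .
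\end{equation}
Write $b_t=(b_i(t,X_t^i))_{i\le d}$ and
\[
Q_t:=\frac1{2\Lambda}\int_0^tb_u^\top(I-A/\Lambda)\,b_u\,du\ge0 .
\]
It\^o's formula gives $s_i\,d\log M_i=b_i\,dX^i-\frac12b_i^2\,dt$, so
\[
e^{Q_t}\prod_iM_i(t)^{c_i}
=\exp\Bigl(\frac1\Lambda\int_0^tb_u\cdot dX_u
-\frac1{2\Lambda^2}\int_0^tb_u^\top Ab_u\,du\Bigr).
\]
The right-hand side is a positive local martingale on $[0,1)$, so its
expectation is at most one. Let $\Omega_+=\{\min_iM_i(1)>0\}$, an event of
full $P$-measure. By Fatou's lemma,
$\E_R[\mathbf 1_{\Omega_+}e^{Q_1}\prod_iM_i(1)^{c_i}]\le1$. The
Donsker--Varadhan inequality then yields
\begin{equation}\label{eq:DV}
H(\eta\mid\gamma_A)\ge\sum_ic_iH(\eta_i\mid\gamma_{s_i})+\E_PQ_1 .
\end{equation}

\emph{Hermite expansion of the remainder.} Fix $t\in(0,1)$ and condition on
$X_1$. The laws $P$ and $R$ have the same bridges, so
\[
X^i_t/t=X^i_1+Z_i/\sqrt{\rho_i(t)},
\]
where $(Z_i)$ is centred Gaussian with covariance $(r_{ij})$. Expand
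$b_i(t,X^i_t)=\sum_{k\ge0}z_{ik}\,\mathrm h_k(Z_i)$ in orthonormal Hermite
polynomials. Since
$\E\,\mathrm h_k(Z_i)\mathrm h_l(Z_j)=\mathbf 1_{\{k=l\}}r_{ij}^k$,
\[
\E_P\bigl[b_t^\top(I-A/\Lambda)b_t\mid X_1\bigr]
=\sum_{k\ge0}\Bigl(\sum_iz_{ik}^2
-\sum_{i,j}\sqrt{c_ic_j}\;r_{ij}^{k+1}z_{ik}z_{jk}\Bigr).
\]
The $k$-th term is nonnegative, because it is the expectation of the form
$I-A/\Lambda$ at the vector $(z_{ik}\mathrm h_k(Z_i))_i$. Discard the terms
$k=0,1$. For $k\ge2$ use $|r_{ij}|^{k+1}\le|r_{ij}|^3$ and
$\sqrt{c_ic_j}\,|z_{ik}z_{jk}|\le\frac12(c_jz_{ik}^2+c_iz_{jk}^2)$. The $k$-th
term is then at least $\sum_i\delta_iz_{ik}^2$. By \eqref{eq:drift},
\[
\sum_{k\ge2}z_{ik}^2=\frac{\psi_{\eta_i}(\rho_i(t),X_1^i)}{(1-t)^2},
\qquad\text{and}\qquad\frac{dt}{(1-t)^2}=s_i\,d\rho_i(t).
\]
Integrating gives $\E_PQ_1\ge\sum_ic_i\delta_i\K(\eta_i)$. Together with
\eqref{eq:DV} this is \eqref{eq:stability}.
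\end{proof}

\section{Cluster descriptors and the leading order}
\label{sec:clusters}

We now construct descriptors whose defects are nearly zero, and compare their
cost with Theorem~\ref{thm:stability}. A \emph{decomposition} of $\nu$ is a
finite convex combination $\nu=\sum_uw_u\nu_u$ with positive weights. Each
$\nu_u\le\nu/w_u$ has finite second moment and finite entropy.

\subsection{Grouping coordinates of nearly equal value}

\begin{proposition}[Cost of a cluster descriptor]\label{prop:upper}
For every decomposition $\nu=\sum_uw_u\nu_u$ and all integers $n_u\ge1$,
\[
\V_\Lambda(\nu)\le\sum_u\frac{w_u}{n_u}\,H(\nu_u\mid\gamma_{\Lambda/n_u}).
\]
\end{proposition}

\begin{proof}
Let $S$ denote averaging of a law over all permutations of the coordinates.

\emph{Step 1: reductions.} We have
$\nu^{\otimes d}=\E\,S(\bigotimes_u\nu_u^{\otimes d_u})$ with multinomial
counts $(d_u)$. Hence
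$\D_\Lambda(\nu^{\otimes d})\le\sum_u\E\,\D_\Lambda(\nu_u^{\otimes d_u})$, and
$\V_\Lambda$ is convex. It remains to prove
\begin{equation}\label{eq:single}
n\V_\Lambda(\nu)\le H(\nu\mid\gamma_{\Lambda/n}).
\end{equation}
Let $E_L=\{1/L\le|x|\le L,\ f\le L\}$. As $L\to\infty$, we have
$\nu(E_L^c)H(\nu(\cdot\mid E_L^c)\mid\gamma_\Lambda)\to0$ and
$H(\nu(\cdot\mid E_L)\mid\gamma_{\Lambda/n})\to H(\nu\mid\gamma_{\Lambda/n})$.
By convexity we may thus assume that $f$ is bounded and has compact support in
$\R\setminus\{0\}$.

\emph{Step 2: regrouping.} Let $\nu=\sum_jp_j\nu_j$ be a decomposition.
Suppose that $q\in\M_\Lambda$ is a law on $\R^n$ with
$q\ge\sum_j\alpha_jq_j$, where the $q_j$ are laws and $\alpha_j>0$. We claim
that
\begin{equation}\label{eq:regroup}
n\V_\Lambda(\nu)\le\sum_jp_j
\Bigl(\log\frac{p_j}{\alpha_j}+H(\nu_j^{\otimes n}\mid q_j)\Bigr).
\end{equation}
Given counts $(d_j)$ with sum $d$, put $m_j=\lfloor d_j/n\rfloor$ and
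$m=\sum_jm_j$. Let $\gamma'=\gamma_\Lambda^{\otimes(d-nm)}$, and note that
$d-nm$ is bounded. The law $S(q^{\otimes m}\otimes\gamma')$ belongs to
$\M_\Lambda$, and expanding the product shows that it dominates
\[
\frac{m!}{\prod_jm_j!}\prod_j\alpha_j^{m_j}\cdot
S\Bigl(\bigotimes_jq_j^{\otimes m_j}\otimes\gamma'\Bigr).
\]
Since $S$ does not increase relative entropy, Stirling's formula gives
\[
\D_\Lambda\Bigl(S\bigotimes_j\nu_j^{\otimes d_j}\Bigr)
\le\sum_jm_j\Bigl(\log\frac{m_j}{m\alpha_j}+H(\nu_j^{\otimes n}\mid q_j)\Bigr)
+O(\log d),
\]
uniformly in the counts. Average over multinomial counts, divide by $d$ and
let $d\to\infty$ to obtain \eqref{eq:regroup}.

\emph{Step 3: one cluster.} Use the coordinates $x=\sigma e^t$ with
$\sigma=\pm1$. In them $\nu$ has a bounded density $\tilde f$ of compact
support. Fix an integer $M\ge1$ and a mesh $\beta>0$. For
$j=(\sigma,l)\in\{\pm1\}\times\mathbb Z$, define a cell and a window by
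\[
I_j=\{\sigma\}\times[l\beta,(l+1)\beta),\qquad
W_j=\{\sigma\}\times[(l-M)\beta,l\beta).
\]
Each point lies in exactly $M$ windows. So $p_j=\nu(W_j)/M$ and
$\nu_j=\nu(\cdot\mid W_j)$, for those $j$ with $p_j>0$, form a decomposition.

Let $G\sim\gamma_{\Lambda/n}$ and let $U_1,\dots,U_n$ be uniform on
$[0,(M+1)\beta]$, all independent. Let $q$ be the law of
$(Ge^{-U_1},\dots,Ge^{-U_n})$. Given $U$, this vector is Gaussian with a
rank-one covariance of norm at most $\Lambda$, so $q\in\M_\Lambda$. Take
$\alpha_j=\gamma_{\Lambda/n}(I_j)$, and let $q_j$ be the law of the vector
given $G\in I_j$. On $W_j^n$ it has the constant density $((M+1)\beta)^{-n}$.

Let $\tilde f_\beta$ equal $p_j/\beta$ on $I_j$. A direct calculation gives
\[
\frac1n\sum_jp_jH(\nu_j^{\otimes n}\mid q_j)
=\log\frac{M+1}M+\int\tilde f\log\tilde f-\int\tilde f_\beta\log\tilde f_\beta .
\]
As $\beta\downarrow0$, Lebesgue differentiation gives
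$\tilde f_\beta\to\tilde f$ almost everywhere, with uniformly bounded values
and supports. The right-hand side therefore tends to $\log(1+1/M)$. In the
same way, $\sum_jp_j\log(p_j/\alpha_j)\to H(\nu\mid\gamma_{\Lambda/n})$. Insert
these limits in \eqref{eq:regroup} and let $M\to\infty$ to get
\eqref{eq:single}.
\end{proof}

\subsection{The concave envelope of the entropy power}

For a law $\zeta$ on $\R$ with finite second moment and finite entropy,
\begin{equation}\label{eq:power}
s\,H(\zeta\mid\gamma_s)=\frac{\m(\zeta)}2+\frac s2\log\frac s{e\,\N(\zeta)}
\ge\frac{\m(\zeta)-\N(\zeta)}2,
\end{equation}
with equality exactly at $s=\N(\zeta)$. The best variance for a cluster is
thus the entropy power. Define
\[
\Nb(\nu):=\sup\Bigl\{\sum_uw_u\N(\nu_u):\ \nu=\sum_uw_u\nu_u\Bigr\}\le\m(\nu).
\]

\begin{theorem}[Leading order of the least entropy]\label{thm:leading}
For every $\Lambda>0$ we have $2\Lambda\V_\Lambda(\nu)\ge\m(\nu)-\Nb(\nu)$,
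and
\[
\lim_{\Lambda\to\infty}2\Lambda\V_\Lambda(\nu)=\m(\nu)-\Nb(\nu).
\]
The limit is zero if and only if $\nu$ is a mixture of centred Gaussians.
\end{theorem}

\begin{proof}
If $\zeta$ is a random law with mean $\nu$ and almost surely finite entropy,
then
\begin{equation}\label{eq:envelope}
\E\,\N(\zeta)\le\Nb(\nu).
\end{equation}
To see this, condition on the finitely valued variable
$\min(\lfloor M\N(\zeta)\rfloor/M,M)$. By concavity of $h$, each conditional
mean of $\zeta$ has entropy power at least the value of this variable. Then
let $M\to\infty$.

Let $(X,A)$ be a descriptor for $\nu^{\otimes d}$ with finite energy. Almost
surely $X_i\ne0$, and hence $s_i>0$. The marginals $\eta_i^A$ of $\eta^A$ have
mean $\nu$. By \eqref{eq:stability}, \eqref{eq:power} and \eqref{eq:envelope},
\[
2\Lambda\,\En(X,A)\ge\sum_i\E\bigl[\m(\eta_i^A)-\N(\eta_i^A)\bigr]
\ge d\,\bigl(\m(\nu)-\Nb(\nu)\bigr).
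\]
With \eqref{eq:energy} this is the lower bound. For the limit, fix a
decomposition and apply Proposition~\ref{prop:upper} with
$n_u=\lceil\Lambda/\N(\nu_u)\rceil$. Then $\Lambda/n_u\to\N(\nu_u)$, and
\eqref{eq:power} gives
$\limsup2\Lambda\V_\Lambda(\nu)\le\m(\nu)-\sum_uw_u\N(\nu_u)$.

If $\nu$ is a mixture of centred Gaussians, \eqref{eq:envelope} gives
$\Nb(\nu)=\m(\nu)$. For the converse, apply Talagrand's inequality
$W_2^2(\zeta,\gamma_s)\le2sH(\zeta\mid\gamma_s)$ \cite{Tal} with
$s=\N(\zeta)$. By convexity of $W_2^2$,
\[
W_2^2\Bigl(\nu,\sum_uw_u\gamma_{\N(\nu_u)}\Bigr)\le\m(\nu)-\sum_uw_u\N(\nu_u).
\]
Mixtures of centred Gaussians form a weakly closed set, so $\nu$ belongs to it
if $\Nb(\nu)=\m(\nu)$.
\end{proof}

\section{Exact value and main rigidity theorem}
\label{sec:exact}

Theorem~\ref{thm:leading} does not use the remainder in \eqref{eq:stability}.
That remainder lets us pass from the leading order to an identity at finite
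$\Lambda$.

\subsection{The flatness assumption}

We call $\nu$ \emph{flat} if there is $\theta<1/2$ such that
\begin{equation}\label{eq:flat}
\log\int f^p+(p-1)h(\nu)\le\theta\,(p-1-\log p)\qquad\text{for all }p>0 .
\end{equation}
The left-hand side is the cumulant generating function, at $p-1$, of
$\log f+h(\nu)$ under $\nu$. A density proportional to $e^{-|x|^\beta}$
satisfies \eqref{eq:flat} with equality for $\theta=1/\beta$. It is therefore
flat exactly when $\beta>2$, and Gaussians are the borderline case. The uniform
law on any bounded set of positive measure is flat, with $\theta=0$. The
condition is invariant under affine maps and under rearrangements of $f$, so
it allows skewed and multimodal laws. For comparison, every log-concave
density satisfies \eqref{eq:flat} with $\theta=1$ \cite{FMW}.

\subsection{Main theorem}

Let $\mathcal C_{n,\Lambda}$ be the set of $d\times d$ matrices
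\[
\sum_B\frac\Lambda{|B|}\,\sigma_B\sigma_B^\top ,
\]
where the sets $B$ are disjoint and have size $n$ or $n+1$, and
$\sigma_B\in\{\pm1\}^B$ is extended by zero.

\begin{theorem}[Exact value and optimal descriptors]\label{thm:main}
Let $\nu$ be flat.
\begin{enumerate}
\item[(i)] \textnormal{\textsc{Integer ceilings.}} We have
$\Nb(\nu)=\N(\nu)$. For any $\Lambda>0$, the equality
$2\Lambda\V_\Lambda(\nu)=\m(\nu)-\N(\nu)$ holds if and only if
$\Lambda/\N(\nu)$ is an integer.
\end{enumerate}
There is moreover $\Lambda_0(\nu)$ such that the following hold for
$\Lambda\ge\Lambda_0(\nu)$ and $n=\lfloor\Lambda/\N(\nu)\rfloor$.
\begin{enumerate}
\item[(ii)] \textnormal{\textsc{Exact value.}}
\begin{equation}\label{eq:exact}
\V_\Lambda(\nu)=\min
\Bigl\{\frac{1-\tau}{n}H(\nu'\mid\gamma_{\Lambda/n})
+\frac{\tau}{n+1}H(\nu''\mid\gamma_{\Lambda/(n+1)})\Bigr\},
\end{equation}
the minimum being over $\tau\in[0,1]$ and laws with
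$(1-\tau)\nu'+\tau\nu''=\nu$. If $\nu$ is uniform on a set, one can take
$\nu'=\nu''=\nu$.
\item[(iii)] \textnormal{\textsc{Rigidity.}} If descriptors for
$\nu^{\otimes d}$ have energy $d\,\V_\Lambda(\nu)+o(d)$, then, in the Frobenius
norm,
\[
\E\min_{A'\in\mathcal C_{n,\Lambda}}\|A-A'\|_F^2=o(d).
\]
\item[(iv)] \textnormal{\textsc{One size or two.}} Let
$\omega=\operatorname{Var}_\nu(\log f)$, fix $x\in[0,1)$, and take
$\Lambda=(n+x)\N(\nu)$ with $n$ large. The minimum in \eqref{eq:exact} is
attained at $\tau=0$ if $x<\frac12-\omega$, at $\tau=1$ if
$x>\frac12+\omega$, and at neither if $|x-\frac12|<\omega$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. A covariance could gain by placing
its diagonal entries between $\Lambda/(n+1)$ and $\Lambda/n$. By
\eqref{eq:rounding}, the gain in $\Lambda\En$ is at most a multiple of the
total defect, and the multiple tends to zero as $\Lambda\to\infty$.
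Theorem~\ref{thm:stability} charges a fixed multiple of the same defect.

\subsection{The uniform law and sections of the cube}

For the centred uniform law of variance one, $\N(\nu)=6/(\pi e)$. The best
deterministic covariance costs $\frac12\log(\pi e/6)\approx0.176$ per
coordinate. At $\Lambda=n\N(\nu)$ the best descriptor costs
$(\pi e/6-1)/(2n)\approx0.212/n$. For all large $\Lambda$ it costs
\[
\V_\Lambda(\nu)=\frac1{2\Lambda}
+\min_{n\ge1}\frac1{2n}\log\frac{\pi\Lambda}{6n}.
\]

When $A$ is a multiple of a projection, the leaf problem for the uniform law
becomes a question about volumes. Ball \cite{Ball} showed that a
$k$-dimensional section of the unit cube in $\R^d$ has volume at most
$(d/k)^{k/2}$, which is sharp when $k$ divides $d$. He also found the maximum
for $k\ge d/2$. Ivanov and Tsiutsiurupa \cite{IT} conjectured the bound below
for all $d$ and $k$, and proved it for $k=2$. We do not know of an earlier
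proof in the following range.

\begin{corollary}[Largest sections of the cube]\label{cor:cube}
There is a universal $n_0$ with the following property. Let $d=nk+j$ with
$n\ge n_0$ and $0\le j<k$. Then every $k$-dimensional linear subspace
$E\subset\R^d$ satisfies
\[
\vol_k\bigl(E\cap[-\tfrac12,\tfrac12]^d\bigr)\le n^{(k-j)/2}(n+1)^{j/2}.
\]
Equality holds for the span $E_0$ of the indicators of $k$ disjoint sets, of
which $k-j$ have size $n$ and $j$ have size $n+1$.
\end{corollary}

\begin{proof}
Let $\Lambda=d/k$, and let $A$ be $\Lambda$ times the orthogonal projection
onto $E$. Then $\sum_is_i=d$. Let $\eta$ be uniform on the section, whose
volume we call $V(E)$, and let $\upsilon$ be uniform on $[-\frac12,\frac12]$.
The second moments cancel in \eqref{eq:stability}, which becomes
\begin{equation}\label{eq:section}
\frac d2\log\Lambda-\Lambda\log V(E)\ge
\sum_i\Bigl(\frac{s_i}2\log s_i
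+s_i\bigl[H(\eta_i\mid\upsilon)+\delta_i\K(\eta_i)\bigr]\Bigr).
\end{equation}
Terms with $s_i=0$ are read as zero.

Let $\chi$ be the affine function that agrees with $\frac s2\log s$ at
$v_+=\Lambda/n$ and $v_-=\Lambda/(n+1)$. Put $g(s)=\frac s2\log s-\chi(s)$ and
$a_\pm=g'(v_\pm)$. By convexity, $a_+\ge0\ge a_-$ and
$g(s)\ge a_\pm(s-v_\pm)$. As $n\to\infty$ we have $a_\pm\to0$ and
\[
g(s)=\tfrac12(1-s+s\log s)+o(1)(1+s),
\]
uniformly in $s$, $k$ and $j$. Use Lemma~\ref{lem:K} with
$\nu=\lambda=\upsilon$ when $s_i\ge\frac12$, and the last display when
$s_i<\frac12$. For large $n$ and either sign, the $i$-th term of
\eqref{eq:section} is then at least
\[
\chi(s_i)+a_\pm(s_i-v_\pm)+\kappa'\delta_i,
\]
with a universal $\kappa'>0$. By \eqref{eq:rounding}, for large $n$ the sum is
at least $\sum_i\chi(s_i)=d\chi(1)$.

The section by $E_0$ is a box with edges $\sqrt{|B|}$, and $s_i=\Lambda/|B|$
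for $i\in B$. For $E_0$ the left-hand side of \eqref{eq:section} therefore
equals $\sum_i\frac{s_i}2\log s_i=d\chi(1)$. Hence $V(E)\le V(E_0)$.
\end{proof}

\section{Conclusion and outlook}

We have determined how much entropy a latent covariance with bounded spectrum
can remove from a triangular bridge with independent coordinates. The answer
is given to leading order for every law with finite variance and entropy, and
exactly for flat laws under a large ceiling. In the flat case every optimal
descriptor reports almost perfect correlations among coordinates that are in
fact independent. A small bridge entropy is therefore not evidence that a
descriptor has estimated the covariance of the data.

\paragraph{Small ceilings.}
The thresholds $\Lambda_0$ and $n_0$ rely on the compactness argument in
Lemma~\ref{lem:K}, and we have not made them explicit. Below $\Lambda_0$,
Theorem~\ref{thm:main} gives the value only at integer multiples of $\N(\nu)$.

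\paragraph{Laws that are not flat.}
Here many cluster sizes may be needed at once. We do not know for which such
laws the bound of Proposition~\ref{prop:upper} is sharp at finite $\Lambda$.

\appendix

\section{Proof of the main rigidity theorem}
\label{app:proof}

By scaling we assume $\N(\nu)=1$, that is, $h(\nu)=\frac12\log(2\pi e)$.
Flatness implies that $\nu$ is not Gaussian and that $\int f^p<\infty$ for all
$p>0$. Letting $p\to\infty$ in \eqref{eq:flat} shows that $f$ is bounded.

\paragraph{Step 1: a dual bound.}
Let $\phi\ge0$ satisfy $\log\phi\in L^1(\nu)$ and $\int\phi^p<\infty$ for all
$p>0$. For $s>0$ put
\[
Z(s):=\int\frac{\phi^{1/s}}{\sqrt{2\pi s}}\,dx,\qquad
g(s):=-s\log Z(s),\qquad
\lambda_s(dx):=\frac{\phi(x)^{1/s}}{Z(s)\sqrt{2\pi s}}\,dx,
\]
and let $F(x):=x^2/2+\log\phi(x)$. Since
$s\log(d\lambda_s/d\gamma_s)=F+g(s)$, every law $\zeta$ with
$F\in L^1(\zeta)$ satisfies
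\begin{equation}\label{eq:gibbs}
sH(\zeta\mid\gamma_s)=\int F\,d\zeta+g(s)+sH(\zeta\mid\lambda_s).
\end{equation}
For the functions $\phi$ used below, $g$ is bounded from below. By
Theorem~\ref{thm:stability}, every descriptor for $\nu^{\otimes d}$ with
finite energy then satisfies
\begin{equation}\label{eq:dual}
\Lambda\,\En(X,A)\ge d\int F\,d\nu+\E\sum_iT_i,
\end{equation}
where
\[
T_i:=g(s_i)+s_i\bigl[H(\eta_i^A\mid\lambda_{s_i})+\delta_i\K(\eta_i^A)\bigr].
\]

\paragraph{Step 2: proof of (i).}
Take $\phi=\phi_*:=\sqrt{2\pi}f$, and write $g_*$ for the corresponding $g$.
Then $\lambda_1=\nu$ and $\int F\,d\nu=(\m(\nu)-1)/2$. Condition
\eqref{eq:flat} with $p=1/s$ reads
\begin{equation}\label{eq:gstar}
g_*(s)\ge(\tfrac12-\theta)(1-s+s\log s)\ge0 .
\end{equation}
Differentiating gives $g_*(1)=g_*'(1)=0$ and $g_*''(1)=\frac12-\omega$, which
is positive by \eqref{eq:gstar}.

For a decomposition of $\nu$, apply \eqref{eq:power} and \eqref{eq:gibbs} to
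$\nu_u$ with $s=\N(\nu_u)$. This gives
$\m(\nu_u)-\N(\nu_u)\ge2\int F\,d\nu_u$, and averaging over $u$ gives
$\Nb(\nu)=1$. If $\Lambda$ is an integer, then \eqref{eq:single} with
$n=\Lambda$ matches the lower bound of Theorem~\ref{thm:leading}.

Suppose that $\Lambda$ is not an integer. Since $\lambda_s\to\nu$ in total
variation as $s\to1$, Lemma~\ref{lem:K} applies when $s_i$ is near $1$. With
\eqref{eq:gstar} and $s_i\le\Lambda$, we obtain
\[
T_i\ge c\,\bigl[(s_i-1)^2+\delta_i\bigr]
\]
for some $c=c(\nu,\Lambda)>0$. If $\bar s$ is the average of the $s_i$ over a
cluster $B$, then \eqref{eq:mass} gives
\[
|\bar s-1|+C_0\Lambda\min_{i\in B}\delta_i
\ge\Bigl|\frac\Lambda{|B|}-1\Bigr|
\ge\inf_{m\ge1}\Bigl|\frac\Lambda m-1\Bigr|>0 .
\]
So the average of $T_i$ over each cluster is at least a positive constant
depending only on $\nu$ and $\Lambda$. By \eqref{eq:dual},
$2\Lambda\V_\Lambda(\nu)>\m(\nu)-1$.

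\paragraph{Step 3: the dual function at a general ceiling.}
Let $\Lambda\ge1$, $n=\lfloor\Lambda\rfloor$, $v_+=\Lambda/n$ and
$v_-=\Lambda/(n+1)$. Thus $v_-<1\le v_+$. For $\tau\in[0,1]$ define
$\phi_\tau(x)\ge0$ as the unique solution of
\begin{equation}\label{eq:phitau}
f=(1-\tau)\frac{\phi_\tau^{1/v_+}}{\sqrt{2\pi v_+}}
+\tau\frac{\phi_\tau^{1/v_-}}{\sqrt{2\pi v_-}},
\end{equation}
and write $Z_\tau,g_\tau$ for the associated functions. The function
$\phi_\tau$ is continuous in $\tau$, and lies pointwise between
$\phi_0=(\sqrt{2\pi v_+}f)^{v_+}$ and $\phi_1=(\sqrt{2\pi v_-}f)^{v_-}$. At
the two endpoints a substitution gives
\begin{equation}\label{eq:ends}
g_0(s)=v_+g_*\Bigl(\frac s{v_+}\Bigr)+\frac{s-v_+}2\log v_+,\qquad
g_1(s)=v_-g_*\Bigl(\frac s{v_-}\Bigr)+\frac{s-v_-}2\log v_- .
\end{equation}

As $\Lambda\to\infty$ we have $\phi_\tau\to\phi_*$ pointwise, uniformly in
$\tau$, and $\phi_\tau\le Cf^{1/2}$. By dominated convergence, $g_\tau\to g_*$
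with two derivatives on compact subsets of $(0,\infty)$. Likewise
$\lambda_s\to\nu$ in total variation as $(s,\Lambda)\to(1,\infty)$. Both limits
are uniform in $\tau$. To handle very small and very large $s$, note that
$Z_\tau\le Z_0+Z_1$. By \eqref{eq:gstar} and \eqref{eq:ends}, uniformly in
$s>0$,
\[
g_\tau(s)\ge(\tfrac12-\theta)(1-s+s\log s)-s\log2-o(1)(1+s).
\]
Consequently there are $c>0$ and an interval $I\subset[\frac12,2]$ with $1$ in
its interior, both depending only on $\nu$, such that for all large $\Lambda$
and all $\tau$,
\begin{equation}\label{eq:shape}
\begin{aligned}
&g_\tau''(s)\ge c\quad\text{and}\quad
\|\lambda_s-\nu\|_{\mathrm{TV}}\le\kappa&&\text{for }s\in I,\\
&g_\tau(s)\ge c\,(1+s)&&\text{for }s\notin I .
\end{aligned}
\end{equation}
Here $\kappa$ is the constant of Lemma~\ref{lem:K}. In addition $v_\pm\in I$,
and $g_\tau'(v_\pm)\to0$ uniformly in $\tau$.

\paragraph{Step 4: choice of $\tau$.}
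Integrating \eqref{eq:phitau} gives
$(1-\tau)Z_\tau(v_+)+\tau Z_\tau(v_-)=1$. If $g_0(v_-)\ge0$ we may take
$\tau=0$, and if $g_1(v_+)\ge0$ we may take $\tau=1$. If both fail, then
$Z_\tau(v_-)-Z_\tau(v_+)$ is positive at $\tau=0$ and negative at $\tau=1$. We
then take a zero of this function, at which $Z_\tau(v_\pm)=1$.

Fix this $\tau$, and write $g=g_\tau$ and $a_\pm=g'(v_\pm)$. In all cases
\begin{equation}\label{eq:slack}
\begin{gathered}
g(v_\pm)\ge0,\qquad(1-\tau)g(v_+)=\tau g(v_-)=0,\\
\nu=(1-\tau)\lambda_{v_+}+\tau\lambda_{v_-}.
\end{gathered}
\end{equation}
Moreover $a_+\ge0\ge a_-$. If $g(v_\pm)=0$, this follows from the convexity of
$g$ on $I$. If $\tau=0$, then $a_+=\frac12\log v_+\ge0$ by \eqref{eq:ends},
while $a_-\le0$ by convexity and $g(v_-)\ge g(v_+)$. The case $\tau=1$ is
symmetric.

\paragraph{Step 5: proof of (ii).}
There is $\kappa'=\kappa'(\nu)>0$ such that, for large $\Lambda$ and either
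sign,
\[
T_i\ge a_\pm(s_i-v_\pm)+2\kappa'\bigl[\delta_i+\min\{(s_i-v_\pm)^2,1\}\bigr].
\]
For $s_i\in I$ this follows from Taylor's formula, \eqref{eq:shape},
\eqref{eq:slack} and Lemma~\ref{lem:K}. For $s_i\notin I$ it follows from
\eqref{eq:shape}, because $a_\pm\to0$ and $\delta_i\le1$.

Take $\Lambda_0$ so large that also $C_0v_+\max(a_+,-a_-)\le\kappa'$. For the
index $i$ use the sign $\varsigma(i)$ of Lemma~\ref{lem:clusters}. By
\eqref{eq:rounding} and \eqref{eq:dual},
\begin{equation}\label{eq:final}
\Lambda\,\En(X,A)\ge d\int F\,d\nu
+\kappa'\,\E\sum_i\bigl[\delta_i+\min\{(s_i-v_{\varsigma(i)})^2,1\}\bigr].
\end{equation}
Thus $\Lambda\V_\Lambda(\nu)\ge\int F\,d\nu$.

On the other hand, by Proposition~\ref{prop:upper} every expression in braces
in \eqref{eq:exact} is at least $\V_\Lambda(\nu)$. By \eqref{eq:gibbs} and
\eqref{eq:slack}, the choice $\nu'=\lambda_{v_+}$, $\nu''=\lambda_{v_-}$ gives
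it the value $\Lambda^{-1}\int F\,d\nu$. This proves \eqref{eq:exact}, and
also $\Lambda\V_\Lambda(\nu)=\int F\,d\nu$. If $f$ is constant on its support,
then so is $\phi_\tau$, and $\lambda_s=\nu$ for every $s$.

\paragraph{Step 6: proof of (iii).}
Constants in this step may depend on $\nu$ and $\Lambda$. Fix a small
$\epsilon>0$, and call $i$ \emph{bad} if $\delta_i>\epsilon$ or
$|s_i-v_{\varsigma(i)}|>\epsilon$. By \eqref{eq:final}, the expected number of
bad indices is $o(d)$. By \eqref{eq:mass}, each cluster has boundedly many
indices that are not bad. So the clusters that contain a bad index cover
$o(d)$ indices in expectation. Each corresponding row of $A$ has norm at most
$\Lambda$, and we let $A'$ vanish on those rows.

Let $B$ be any other cluster, and let $v$ be the common value of
$v_{\varsigma(i)}$ on $B$. Then \eqref{eq:mass} gives
$|B|v=\Lambda+O(\epsilon)$. For small $\epsilon$ this forces $|B|v=\Lambda$,
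so $|B|\in\{n,n+1\}$. For $i,j\in B$ we have $|r_{ij}|\ge2^{-1/2}$, and
\eqref{eq:defect} improves this to $|r_{ij}|=1-O(\epsilon)$. The unit vectors
with these inner products are then close, up to sign, to a common vector.
Hence the block of $A$ on $B$ is $v\sigma_B\sigma_B^\top+O(\epsilon)$ for some
signs $\sigma_B$. Finally, for $i\in B$,
\[
\sum_{j\notin B}A_{ij}^2\le\Lambda s_i-\sum_{j\in B}A_{ij}^2=O(\epsilon).
\]
The sum $A'$ of the blocks $v\sigma_B\sigma_B^\top$ thus satisfies
$\E\|A-A'\|_F^2\le C\epsilon d+o(d)$. Let $\epsilon\downarrow0$.

\paragraph{Step 7: proof of (iv).}
With $\Lambda=n+x$ we have
\[
v_+-v_-=\frac{1+o(1)}n,\qquad\log v_+=\frac{x+o(1)}n,\qquad
\log v_-=\frac{x-1+o(1)}n .
\]
Since $g_*''(1)=\frac12-\omega$, formula \eqref{eq:ends} gives
\[
2n^2g_0(v_-)\to\tfrac12-\omega-x,\qquad2n^2g_1(v_+)\to x-\tfrac12-\omega .
\]
By Steps 4 and 5, $\tau=0$ is optimal when the first limit is positive, and
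$\tau=1$ is optimal when the second is positive.

If both limits are negative, the chosen $\tau$ has $g(v_\pm)=0$. Then
\eqref{eq:gibbs} gives
\[
v_\pm H(\nu\mid\gamma_{v_\pm})
=\Lambda\V_\Lambda(\nu)+v_\pm H(\nu\mid\lambda_{v_\pm}).
\]
If $\nu=\lambda_{v_+}$, then $\phi_\tau=\phi_0$, which contradicts
$g_0(v_-)<0$. Likewise $\nu\ne\lambda_{v_-}$. So neither endpoint attains the
minimum. \qed

\end{document}
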